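# Gain Tolerance of Add-on Safety Controllers for Stable Linear Loops and its Application to Safe Feedback Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An add-on safety controller is a feedback $k\psi(x)$ attached to a loop that is already stable. We determine when its gain $k$ can be changed without harming the loop. The baseline is linear, with one unbounded input and one half-space constraint. Safety is required from each prescribed member of a family of unbounded convex sets that exhausts the safe half-space.

First, smooth static add-ons that are globally exponentially stable for all constant $k\in[0,\bar k]$ and safe for all constant $k\in[1,\bar k]$ exist, for every finite $\bar k\ge1$, if and only if the baseline transfer function has no zero in $[0,\infty)$. Second, let the relative degree be at least 3. Add-ons that are safe at $k=1$, and that preserve stability and never deepen a violation under time-varying gains in $[0,1]$, exist if and only if the baseline impulse response does not change sign. If its first sign change is a simple zero, every add-on that is safe from a large enough set can be made to diverge by on-off switching.

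## I. Introduction

Safety is often imposed on a system whose stabilizing controller is already in place. Safety filters [1] and control Lyapunov-barrier functions (CLBFs) [2] then supply a correction to the existing input. The correction may be weakened, mistuned or interrupted, and one would like the original loop to survive this.

For constraints of relative degree 2, Pyon and Park [3] construct a CLBF $W$ by multiplying a control Lyapunov function $V$ by a positive function of the position. They attach Sontag's formula for $W$ to a feedback-linearized loop, with an adjustable gain $k_{\rm safe}$. Their design has a property that is not discussed in [3]. The derivatives of $W$ and $V$ along the input direction have the same sign, so the add-on can only decrease $\dot V$. If $V$ is a Lyapunov function of the baseline, as in their simulation, no choice of $k_{\rm safe}\ge0$ can destabilize the loop, even a time-varying one.

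We ask whether add-ons with such a tolerance exist at higher relative degree, by any design method. For a stable single-input linear baseline and one half-space constraint, the answer depends on whether the gain moves. For constant gains in a bounded range, with exponential stability, the only obstruction is a nonnegative real zero of the transfer function (Theorem 1). The main tool is a static feedback that imitates a gain-scheduled one without knowing the gain. For time-varying gains and relative degree at least 3, a sign change of the impulse response forces every sufficiently protective add-on to do harm (Theorem 2).

The closest earlier results concern particular classes of controllers. For the minimum-norm filter, Mestres, Mousavi and Ames [4] show that positive real zeros cause divergence, and prove global stability under minimum phase and a further spectral condition. For relative degree 1, [5] computes gain intervals for the correction term of this filter and gives sufficient conditions for enlarging them by redesigning the baseline. Linear feedbacks that satisfy high-order barrier inequalities and stabilize are characterized in [6]; with one input they require minimum phase. Gain margins for safety are obtained in [7]. Here the baseline is fixed, stability is kept down to zero gain, nonreal unstable zeros are allowed, and the impossibility statements cover all controllers.

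Several ideas are borrowed. The role of real eigenvalues under one-sided constraints goes back to [8], [9]. Large gain margins by periodic control appear in [10]. Lie bracket averaging is classical [11], and its use to generate polynomials in an unknown gain comes from ensemble control [12]. We place the oscillations in the state space, one ball at a time, as in convex integration [13].

*Notations.* The symbol $|\cdot|$ is the Euclidean or induced norm, and smooth means $C^\infty$. For vector fields, $[Y,Z]=DZ\,Y-DY\,Z$. Push-forward and pull-back by a diffeomorphism $\Theta$ are written $\Theta_*$ and $\Theta^*$. A system is globally exponentially stable (GES) if $|x(t)|\le ce^{-t/c}|x(0)|$ for some $c>0$ and all solutions.

## II. Main Result: Add-on Safety Control under an Unknown Constant Gain

### A. Problem Formulation

Consider

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad u=k(t)\psi(x),\tag{1}$$

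where $x\in\mathbb R^n$ and $u,y\in\mathbb R$. The matrix $A$ includes the baseline controller. The *add-on* $\psi$ is locally Lipschitz, and the *gain* $k(\cdot)$ is bounded, nonnegative and piecewise continuous. Put

$$g(t):=Ce^{At}B,\qquad G(s):=C(sI-A)^{-1}B.$$

The following is assumed throughout.

**Assumption 1.** The matrix $A$ is Hurwitz, $g\not\equiv0$, and the unsafe set is $\mathcal D=\{x:Cx\le d\}$ with $d<0$. □

The relative degree $r$ is the least integer with $CA^{r-1}B\ne0$. After changing the sign of $u$ if needed, $CA^{r-1}B>0$.

As sets of initial states we use

$$\mathcal C_L:=\{x:|x|\le L(Cx-d)\},\qquad L>0.$$

They increase with $L$, and every compact set disjoint from $\mathcal D$ lies in one of them. Define $d_L:=d+|d|/(2+2L|C|)\in(d,d/2)$. For any row vector $H$,

$$|H-C|\le\frac1{2L}\quad\Longrightarrow\quad Hx\ge d_L\quad\forall x\in\mathcal C_L.\tag{2}$$

Indeed, on $\mathcal C_L$ we have $Hx-d\ge(Cx-d)/2$ and $|d|\le(1+L|C|)(Cx-d)$.

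**Definition 1** (Protection). An add-on *protects* $\mathcal C_L$ at a given gain if every solution of (1) starting in $\mathcal C_L$ exists for all $t\ge0$ and avoids $\mathcal D$. □

### B. Lie Bracket-based Design of the Add-on

We start from a safe stabilizer for the single gain $k=1$. Its construction is given in the Appendix.

**Lemma 1.** Suppose that $G(s)\ne0$ for all real $s\ge0$. Fix $L$ and put $\delta:=(d_L-d)/(r+1)$. There are a smooth, globally Lipschitz function $\alpha$ vanishing near the origin, and row vectors $C_0=C,C_1,\dots,C_{r-1}$, such that:

- the vector field $X(x):=Ax+B\alpha(x)$ is GES;
- $C_jx\ge d_L$ on $\mathcal C_L$ for every $j$;
- $C_jX(x)\ge\delta$ at each point of
$$\mathcal S:=\{x:C_jx\ge d+(j+1)\delta,\ j=0,\dots,r-1\}$$
at which the $j$-th inequality is an equality. □

If $k>0$ were known, we could divide $\alpha$ by it. The next lemma removes the need for this knowledge. It applies away from the line $E:=\{x:Ax\in\mathbb RB\}$ of possible equilibria.

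**Lemma 2.** Let $\Sigma\subset\mathcal O\subset\mathbb R^n\setminus E$, with $\Sigma$ closed in $\mathbb R^n$ and $\mathcal O$ open. Let $\beta:\mathbb R^n\times[0,\bar k]\to\mathbb R$ be continuous, with $\beta(x,k)=0$ whenever $k=0$ or $x\notin\Sigma$. For every $\varepsilon>0$ there are a smooth function $\psi$, independent of $k$, and diffeomorphisms $\Theta_k$ of $\mathbb R^n$ such that

$$|\Theta_k-\mathrm{id}|\le\varepsilon,\qquad \big|(\Theta_k)_*(Ax+kB\psi)-(Ax+B\beta(\cdot,k))\big|\le\varepsilon$$

everywhere, for all $k\in[0,\bar k]$. Outside $\mathcal O$, $\psi=0$ and $\Theta_k=\mathrm{id}$. □

*Proof.* Each point of $\mathcal O$ lies in an open ball $O\subset\mathcal O$ for which some row vector $\ell$ satisfies

$$\ell B=0,\qquad \omega(x):=\ell Ax\ne0\quad\text{on }O.$$

Fix such a ball. A *family* will mean a vector field $F=Ax+Bf(x,k)$ with $f$ smooth. Along any family, $\frac{d}{dt}\ell x=\omega(x)$, whatever the value of $k$.

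To *replace* $F$ by $F'$ means to find diffeomorphisms $\Theta_k$, smooth in $(x,k)$ and equal to the identity outside a compact subset of $O$, for which $\Theta_k-\mathrm{id}$ and $(\Theta_k)_*F'-F$ are uniformly smaller than a prescribed tolerance. Replacements can be composed. The error of a later one is multiplied by at most $\sup|D\Theta_k|<\infty$, which is known before its tolerance is chosen.

*(One bracket)* Let $Y=kf_1(x)B$ and $Z=k^mf_2(x)B$, where $m\ge1$ and $f_1,f_2\in C_c^\infty(O)$. We claim that $F+\omega[Y,Z]$ can be replaced, to any tolerance, by

$$F'=F+\omega\Big(\frac h\tau\cos\theta\;Y+\frac2h\sin\theta\;Z\Big),\qquad\theta:=\frac{\ell x}\tau,\tag{3}$$

with suitable $h,\tau>0$.

Let $\phi_s$ be the flow of $Y$. It preserves $\ell x$, so $x=\phi_{h\sin\theta}(\xi)$ defines a diffeomorphism, with $\theta=\ell\xi/\tau$ and $x-\xi=O(h)$. Since $\dot\theta=\omega(x)/\tau$, this change of variables cancels the cosine term of (3):

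$$\dot\xi=(\phi_{h\sin\theta}^*F)(\xi)+\omega(x)N(\xi,\theta),\qquad N:=\frac2h\sin\theta\;\phi^*_{h\sin\theta}Z.$$

From $\phi_s^*Z=Z+s[Y,Z]+O(s^2)$, the mean of $N$ over $\theta$ is $\bar N=[Y,Z]+O(h)$. Put

$$R(\xi,\theta):=\int_0^\theta\big(N(\xi,\vartheta)-\bar N(\xi)\big)d\vartheta,\qquad \zeta:=\xi-\tau R(\xi,\ell\xi/\tau).$$

The field $R$ is periodic in $\theta$, compactly supported in $O$, and parallel to $B$. Thus $\xi\mapsto\zeta$ preserves each line parallel to $B$. On such a line $\theta$ is constant and the derivative of the map is $1+O_h(\tau)$. It is therefore a diffeomorphism for small $\tau$. Moreover,

$$\begin{aligned}\dot\zeta&=(\phi_{h\sin\theta}^*F)(\xi)+\omega(x)\bar N(\xi)-\tau D_\xi R\,\dot\xi\\&=(F+\omega[Y,Z])(\zeta)+O(h)+O_h(\tau).\end{aligned}$$

The estimates are uniform in $k$, and the $O(h)$ term is uniform in $\tau$. Nothing changes outside the supports of $f_1$ and $f_2$. Choosing first $h$ and then $\tau$ proves the claim.

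*(Lowering the degree in $k$)* Consider a term $k^{m+1}c(x)B$ with $m\ge1$ and $c\in C_c^\infty(O)$. Put $f:=c/(2\omega)$. Choose a linear function $v$ with $v(B)=1$, and $\chi\in C_c^\infty(O)$ equal to 1 near the support of $f$. With $f':=Df\,B$,

$$[fB,\chi vB]=(f-vf')B,\qquad[\chi B,vfB]=(f+vf')B.$$

Consequently,

$$k^{m+1}cB=\omega[kfB,k^m\chi vB]+\omega[k\chi B,k^mvfB].$$

Two uses of (3) replace this term by terms of degrees 1 and $m$, again with coefficients in $C_c^\infty(O)$. By induction, any family $F+B\sum_{m=1}^Mk^mc_m$ with $c_m\in C_c^\infty(O)$ can be replaced by $F+kB\psi$ for some $\psi\in C_c^\infty(O)$.

*(Globalization)* Cover $\Sigma$ by balls $O_1,O_2,\dots$ as above, forming a locally finite collection in $\mathbb R^n$. Use a partition of unity to split $\beta$ into pieces compactly supported in these balls. Approximate the $i$-th piece within $\varepsilon2^{-i-1}$ by a polynomial in $k$ with coefficients in $C_c^\infty(O_i)$ and no constant term. This is possible by Bernstein approximation in $k$ and smoothing in $x$, since $\beta(x,0)=0$.

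Replace these polynomials successively by terms $k\psi_i$, using diffeomorphisms $\Theta_k^i$. Choose the tolerances so that step $i$ adds at most $\varepsilon2^{-i-1}$ to the total displacement and to the total error of the field. On each bounded set, the sums $\psi_1+\dots+\psi_i$ and the compositions $\Theta^1_k\circ\dots\circ\Theta^i_k$ are eventually constant in $i$. Call their limits $\psi$ and $\Theta_k$. Each $\Theta_k$ is an injective local diffeomorphism at bounded distance from the identity. It is proper, hence onto, and the required estimates hold. ∎

**Theorem 1.** Under Assumption 1, the following are equivalent.

1. $G(s)\ne0$ for every real $s\ge0$.
2. For every $L>0$ and every finite $\bar k\ge1$, there is a smooth add-on, vanishing near the origin, that makes (1) GES at every constant gain $k\in[0,\bar k]$ and protects $\mathcal C_L$ at every constant gain $k\in[1,\bar k]$. □

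*Proof.* *(A gain schedule)* Assume item 1. Take $\alpha$ from Lemma 1, with $\alpha=0$ for $|x|\le2\rho$. Since $X$ is smooth, globally Lipschitz and GES, the converse theorem [14, Thm. 4.14] gives a $C^1$ function $V$ with

$$c^{-1}|x|^2\le V\le c|x|^2,\qquad|\nabla V|\le c|x|,\qquad\nabla V\cdot X\le-|x|^2.\tag{4}$$

For $k>0$, put $\nu:=\min\{k,1\}$ and

$$\alpha_k(x):=\frac{\alpha(\nu x)}\nu,\qquad X_k:=Ax+B\alpha_k,\qquad V_k(x):=\frac{V(\nu x)}{\nu^2}.$$

The pairs $(X_k,V_k)$ satisfy (4) with the same $c$, and the fields $X_k$ have a common Lipschitz constant. Set $\alpha_0:=0$. Then $\alpha_k(x)$ is continuous in $(x,k)$, because it vanishes when $\nu|x|\le2\rho$.

*(Removing the line $E$)* On $E\setminus\{0\}$, both $Ax$ and $X_k(x)$ are nonzero multiples of $B$, and they agree near the origin. By continuity along the two rays, $Ax=\kappa X_k(x)$ with $\kappa>0$. Both vectors have norm comparable to $|x|$, by (4) and the Lipschitz bound. Hence $\kappa\in[\kappa_0,1/\kappa_0]$ for a constant $\kappa_0\in(0,1]$.

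Let $\chi:\mathbb R^n\to[0,1]$ be continuous, equal to 0 within distance $\varepsilon/2$ of $E$, and equal to 1 beyond distance $\varepsilon$. Put $\beta:=\chi\alpha_k$. Where $\chi<1$, compare $x$ with the nearest point of $E$. This gives, everywhere,

$$Ax+B\beta=\chi X_k+(1-\chi)Ax=\kappa X_k+O(\varepsilon)$$

for some $\kappa=\kappa(x,k)\ge\kappa_0$, uniformly in $x$ and $k$.

Apply Lemma 2 with

$$\mathcal O=\{|x|>\rho\}\setminus E,\qquad\Sigma=\{|x|\ge2\rho,\ \mathrm{dist}(x,E)\ge\varepsilon/2\}.$$

Along (1), the variable $\zeta=\Theta_k(x)$ satisfies $|\zeta-x|\le\varepsilon$ and

$$\dot\zeta=\kappa X_k(\zeta)+\Delta,\qquad\kappa\ge\kappa_0,\quad|\Delta|\le c'\varepsilon,\tag{5}$$

where $c'$ is independent of $\varepsilon$ and $k$. For $|\zeta|<\rho$ we have $\zeta=x$, $\kappa=1$ and $\Delta=0$.

*(Stability)* The case $k=0$ is the baseline. For $k>0$, (4) and (5) give

$$\dot V_k(\zeta)\le-\big(\kappa_0-cc'\varepsilon/\rho\big)|\zeta|^2.$$

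For small $\varepsilon$ the coefficient in parentheses is positive and $|\zeta|/2\le|x|\le2|\zeta|$. Thus (1) is GES.

*(Safety)* Let $k\ge1$, so that $X_k=X$, and let $x(0)\in\mathcal C_L$. For small $\varepsilon$, Lemma 1 places $\zeta(0)$ in the interior of $\mathcal S$. On the $j$-th face of $\mathcal S$,

$$C_j\dot\zeta\ge\kappa_0\delta-|C_j|c'\varepsilon>0.$$

Hence $\zeta$ stays in $\mathcal S$, and $Cx\ge d+\delta-|C|\varepsilon>d$.

*(Necessity)* Suppose that $G(z)=0$ with $z\ge0$, and put $q:=C(zI-A)^{-1}$. Then $qB=0$, so

$$\frac d{dt}qx=z\,qx-y$$

for every input. The vectors $q$ and $C$ are independent. Otherwise $C$ would be a left eigenvector of $A$ with $CB=0$, giving $g\equiv0$.

Choose $x_0$ with $Cx_0>0$ and $qx_0=-1$. If $L\ge|x_0|/(Cx_0)$, then $\lambda x_0\in\mathcal C_L$ for all $\lambda>0$. Along a safe solution, $\frac d{dt}qx<|d|$ while $qx\le0$. The solution from $\lambda x_0$ therefore satisfies $qx(t)\le-\lambda/2$ up to time $\lambda/(2|d|)$. As $\lambda\to\infty$, this contradicts GES. ∎

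**Remark 1.** Rescaling $\psi$ moves the protected range to any compact interval of positive gains. The add-on oscillates rapidly in $x$, so Theorem 1 is an existence result. No bound on its sensitivity to measurement noise is claimed. □

## III. Limitation: Time-varying Gains

We now allow the add-on to be weakened or interrupted during operation.

**Definition 2** (Fail-safe add-on). An add-on is *fail-safe* if, for every gain with values in $[0,1]$,

- (F1) the origin of (1) is globally asymptotically stable;
- (F2) every solution satisfies $y(t)\ge\min\{d,\ \inf_{s\ge0}Ce^{As}x(0)\}$ for all $t\ge0$. □

Condition (F2) says that the state never goes deeper into $\mathcal D$ than it would without the add-on.

The obstruction comes from the following lemma. When $r\ge3$, any input that raises the output quickly must carry the state close to a large positive multiple of $B$. An interruption at that moment releases a large copy of the impulse response. Put

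$$c_0:=\max_{0\le t\le1}\max\{|e^{At}|,|e^{At}AB|\}.$$

For $r\ge3$ and $M\ge1$, the Taylor expansion of $g$ allows us to fix $T_M\in(0,1]$ with $\ddot g\ge2M\dot g\ge0$ on $[0,T_M]$.

**Lemma 3.** Let $r\ge3$, $0<T\le T_M$ and $x(0)=x_0\ne0$. Suppose that an integrable input gives

$$y(T)>Ce^{AT}x_0+2Mg(T)|x_0|.\tag{6}$$

Then at some time in $(0,T]$ the state equals $w\xi$, with $w\ge M|x_0|$ and $|\xi-B|\le c_0/M$. □

*Proof.* Put $w(t):=\int_0^tu$ and $I(t):=|x_0|+\int_0^t|w|$. Integration by parts gives

$$x(t)=Bw(t)+e^{At}x_0+\int_0^te^{A(t-s)}ABw(s)\,ds.$$

Thus $|x-Bw|\le c_0I$, and it suffices to find a time at which $w\ge MI$.

If there is none, then $w\le2MI-|w|=2MI-\dot I$ on $[0,T]$. Using $g(0)=\dot g(0)=0$, we obtain

$$\begin{aligned}y(T)-Ce^{AT}x_0&=\int_0^T\dot g(T-s)w(s)\,ds\\&\le\dot g(T)|x_0|+\int_0^T(2M\dot g-\ddot g)(T-s)\,I(s)\,ds\\&\le2Mg(T)|x_0|.\end{aligned}$$

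The last step uses $2M\dot g-\ddot g\le0$ and $I\ge|x_0|$. This contradicts (6). ∎

**Theorem 2.** Let Assumption 1 hold.

- (a) If $g\ge0$ on $[0,\infty)$, then for every $L$ there is a smooth fail-safe add-on that protects $\mathcal C_L$ at every gain $k(\cdot)\ge1$.
- (b) If $r\ge3$ and $g$ takes a negative value on $(0,\infty)$, then for all large $L$, every add-on that protects $\mathcal C_L$ at $k\equiv1$ violates (F2) under a single switch-off.
- (c) Suppose that $r\ge3$ and that $g$ passes from positive to negative values at a zero $t_0>0$ of multiplicity $m\le r-2$. Then for all large $L$, every add-on that protects $\mathcal C_L$ at $k\equiv1$ has an unbounded solution, starting in $\mathcal C_L$, under some gain with values in $\{0,1\}$.

In particular, for $r\ge3$, fail-safe add-ons protecting $\mathcal C_L$ at $k\equiv1$ exist for every $L$ if and only if $g\ge0$. □

*Proof.* *(Part (a))* We place a barrier on a predicted output, in the spirit of [15]. Choose $\tau>0$ with $g(\tau)>0$ and $|Ce^{At}-C|\le1/(2L)$ on $[0,\tau]$. Put $H:=Ce^{A\tau}$. Let $\sigma\ge0$ be a smooth sigmoid, equal to 1 on $(-\infty,d_L]$ and to 0 on $[d_L/2,\infty)$. Define

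$$\psi(x):=\frac{\sigma(Hx)}{g(\tau)}\sqrt{1+(HAx)^2}.\tag{7}$$

Solutions exist for all $t\ge0$ because $\psi$ has linear growth. Since $u\ge0$ and $g\ge0$,

$$y(t)\ge Ce^{At}x(0),\qquad Hx(t)\ge He^{At}x(0),\qquad y(t+\tau)\ge Hx(t).$$

The first inequality gives (F2). By the second, $u$ vanishes after a finite time, and vanishes identically if $x(0)$ is small. This gives (F1).

If $k\ge1$, then $\frac d{dt}Hx>0$ wherever $Hx\le d_L$. For $x(0)\in\mathcal C_L$, (2) therefore gives $Hx(t)\ge d_L$ for all $t$, and so $y\ge d_L$ on $[\tau,\infty)$. On $[0,\tau]$, the same bound follows from the first inequality and (2).

*(Part (b))* Let $g(t_*)<0$. Since $r\ge2$, the vectors $C$ and $CA$ are independent, so we can choose $x_*$ with $Cx_*=d$ and $CAx_*=-1$. The baseline outputs from the ball $|x_0-x_*|\le|x_*|/2$ have a common lower bound $-K<d$. Choose $M\ge1$ such that

$$|Ce^{At_*}|\,c_0/M\le|g(t_*)|/2,\qquad M|x_*|\,|g(t_*)|>4K.$$

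For small $T\le T_M$,

$$Ce^{AT}x_*+2Mg(T)|x_*|=d-T+O(T^2)<d.$$

Fix $x_0$ in the ball that satisfies the same strict inequality and has $Cx_0>d$. It belongs to $\mathcal C_L$ for all large $L$, and protection then implies (6). Switch off at the time given by Lemma 3. After a further time $t_*$, the output is at most $wg(t_*)/2<-K$, which violates (F2).

*(Part (c))* There are $h\in(0,t_0)$ and $b\in(0,1)$ with the following property. Whenever $|\xi-B|\le b$, the function $f(t):=Ce^{At}\xi$ satisfies

$$f(t_0-h)\ge b,\qquad f<0\ \text{ on }[t_0+h,t_0+2h],$$

$$|f^{(m)}|\ge b\quad\text{and}\quad b\le|e^{At}\xi|\le1/b\quad\text{on }[t_0-h,t_0+2h].$$

Put $M:=\max\{c_0,2\}/b$. Since $g(T)=O(T^{r-1})$ and $m\le r-2$, we can choose $0<T\le\min\{h,T_M\}$ with

$$\frac{2Mg(T)}b\le\epsilon:=\frac b3\Big(\frac T{2m}\Big)^m.$$

Let $L\ge1/(b\epsilon)$. Call a state *loaded* if it equals $w\xi$ with $|\xi-B|\le b$ and $w\ge|d|/\epsilon$.

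Start from a loaded state with the add-on off. Wait until the last time $s\in[t_0-h,t_0+h]$ at which $f(s)=\epsilon$. Then $x(s)\in\mathcal C_L$, because

$$|x(s)|\le w/b\le Lw\epsilon\le L(y(s)-d).$$

Also, $f\le\epsilon$ on $[s,s+T]$. The $m$-th finite difference of $f-\epsilon$ at $s$, with step $T/m$, has modulus at least $b(T/m)^m$ and at most $2^m\max_{[s,s+T]}|f-\epsilon|$. Hence $f(s+T')\le-2\epsilon$ for some $T'\in(0,T]$, and

$$Ce^{AT'}x(s)+2Mg(T')|x(s)|\le-2w\epsilon+w\epsilon\le d.$$

Switch the add-on on at time $s$. Protection gives (6) with horizon $T'$. By Lemma 3, the solution reaches a loaded state with $w'\ge Mbw\ge2w$. Switch off there and repeat.

Each cycle lasts between $t_0-h$ and $t_0+2h$. The gain is therefore piecewise constant, and the loaded states grow exponentially. Taking the first switch-on as the initial time proves the claim. ∎

**Remark 2.** Parts (b) and (c) use only the input signal. They also hold for controllers with memory, provided that these keep the state safe whenever they are switched on in $\mathcal C_L$. If every downward sign change of $g$ has multiplicity at least $r-1$, part (b) still applies, but we do not know whether (F1) alone can be met. □

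## IV. Application: Safe Feedback Linearization of Higher-order Systems

Consider a globally feedback-linearizable single-input system whose constrained output has relative degree $n$. As in [3], attach the add-on to the linearized input. With $x=(y,\dots,y^{(n-1)})$, the loop is

$$a(d/dt)\,y=k(t)\psi(x),\tag{8}$$

where $a$ is the monic Hurwitz polynomial chosen in the baseline design. Here $G=1/a$ and $r=n$.

**Corollary 1.** The following hold for (8).

1. The add-ons of Theorem 1 exist for every $n$ and every $a$.
2. If $n\ge4$ and $L$ is large, no *linear* add-on both protects $\mathcal C_L$ at $k=1$ and is GES for all constant $k\in[0,1]$.
3. Fail-safe add-ons protecting $\mathcal C_L$ at $k=1$ exist for every $L$ if and only if $n\le2$ or $g\ge0$. □

*Proof.* *(Item 1)* The function $1/a$ has no zeros.

*(Item 2)* Suppose that such add-ons exist for $L_j\to\infty$. Let $p_j$ be their closed-loop polynomials at $k=1$.

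If two roots of $p_j$ stay bounded along a subsequence, then $p_j$ has a real monic quadratic factor with bounded coefficients. Solve the corresponding second-order equation with $y(0)=d+\epsilon$ and $\dot y(0)=-1$. This is a closed-loop solution whose initial state is bounded, as is $\ddot y$ on $[0,1]$. For a fixed small $\epsilon>0$ it enters $\mathcal D$, although it starts in $\mathcal C_{L_j}$ for large $j$. Thus the second smallest modulus of the roots tends to infinity.

Measure arguments continuously from $\omega=0$. Since $n\ge4$, there is $\Omega$ with $\arg a(i\Omega)>3\pi/2$. Large roots contribute $o(1)$ to $\arg p_j(i\Omega)$, and a remaining real root contributes less than $\pi/2$. So for large $j$ the ratio $p_j(i\omega)/a(i\omega)$ is negative at some $\omega\in(0,\Omega)$. The closed-loop polynomial $(1-k)a+kp_j$ then vanishes at $i\omega$ for some $k\in(0,1)$, a contradiction.

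*(Item 3)* By Theorem 2, only $a=s^2+a_1s+a_0$ with nonreal roots remains. Take

$$\psi=\mu\max\{0,-\dot y\},\qquad\mu=\lambda+a_0/\lambda,\qquad\lambda=2L.$$

The total damping lies in $[a_1,a_1+\mu]$. Hence $a_0y^2+\dot y^2+\epsilon y\dot y$ is a strict Lyapunov function for small $\epsilon>0$, which gives (F1).

For (F2), put $P(x):=\min_{t\ge0}Ce^{At}x$. Where $\dot y<0$, this minimum is attained only at the first trough $t^*$, which is nondegenerate and less than half a period away. There $\dot P=g(t^*)u\ge0$. Where $\dot y>0$, the input vanishes and $P$ is again nondecreasing. The zeros of $\dot y$ along a nonzero solution are isolated, so $y(t)\ge P(x(t))\ge P(x(0))$.

Finally, $\mathcal C_L\subset\{y\ge d_L,\ y+\dot y/\lambda\ge d_L\}$ by (2). The first inequality persists as long as the second does. When the second is an equality and $k=1$,

$$\lambda\dot y+\ddot y=\lambda a_1(y-d_L)-a_0d_L>0.$$

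So this set is forward invariant. ∎

**Example.** For $a=(s+1)^3$ we have $g=t^2e^{-t}/2$, and (7) is fail-safe. For the Butterworth choice $a=(s+1)(s^2+s+1)$,

$$g(t)=e^{-t}-e^{-t/2}\Big(\cos\tfrac{\sqrt3t}2-\tfrac1{\sqrt3}\sin\tfrac{\sqrt3t}2\Big),$$

which is negative at $t=4\pi/\sqrt3$. Its zeros have multiplicity at most 2, so its first sign change is simple. For large $L$, this loop has a protecting add-on that is stable at every constant gain in $[0,1]$. Yet that add-on, like every other protecting one, can be made to diverge by switching between the gains 0 and 1. □

## V. Conclusion

For a stable single-input linear loop with one half-space constraint, tolerance of a bounded range of constant gains is decided by the real zeros of the transfer function. From relative degree 3 on, fail-safe operation is decided by the sign of the impulse response. In safe feedback linearization, the order 2 treated in [3] is thus the largest at which every stable choice of poles admits fail-safe add-ons for all $L$. Coupled constraints, input bounds, and an unbounded gain range in Theorem 1 remain to be studied.

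## Appendix

We prove Lemma 1. In the standard normal form [16], the coordinates are $y,\dots,y^{(r-1)}$ and an internal state $\eta$, with

$$\dot\eta=A_z\eta+B_zy,\qquad\det(sI-A)\,G(s)=CA^{r-1}B\,\det(sI-A_z).$$

The Hurwitz part of $A_z$ is a stable filter driven by $y$, and the feedback below cancels its effect on $y$. We discard it and keep the notation $(A_z,B_z,\eta)$ for the rest. The spectrum of $A_z$ then lies in the closed right half-plane and, by hypothesis, contains no real number. The pair $(A_z,B_z)$ is controllable, since an uncontrollable eigenvalue would be an eigenvalue of $A$.

*(Internal dynamics)* We use a nonquadratic version of Gramian stabilization [17]. Let $\varphi$ be smooth, with $\varphi(0)=\varphi'(0)=0$ and $0\le\varphi''\le1$. Require $\varphi''=1$ on $[0,\infty)$ and $\varphi''=0$ on $(-\infty,d/2]$. Then $\varphi'\ge d/2$. Put

$$b(t):=-e^{-A_zt}B_z,\qquad\Gamma(p):=\int_0^\infty e^{-t}\varphi\big(p^\top b(t)\big)dt.$$

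Since $b$ grows at most polynomially, $\Gamma$ is smooth with bounded Hessian.

For $p\ne0$, the function $w(t):=p^\top b(t)$ is nonzero and its Laplace transform has no real pole. The transform of a function of one sign is singular at its real abscissa of convergence [18, Ch. II, Thm. 5b]. So $w>0$ on some compact interval, which also works for nearby $p$ and their positive multiples. Controllability and compactness of the unit sphere give $\nabla^2\Gamma\ge cI$ everywhere, for some $c>0$.

The Legendre transform $U$ of $\Gamma$ is therefore smooth and comparable to $|\eta|^2$, and $p=\nabla U(\eta)$ is the bi-Lipschitz inverse of $\eta=\nabla\Gamma(p)$. Define

$$\gamma(\eta):=\varphi'\big(-B_z^\top\nabla U(\eta)\big)\ge d/2.$$

This function is smooth and globally Lipschitz, with $\gamma(0)=0$. Integration by parts and convexity give

$$p^\top A_z\eta=-\int_0^\infty e^{-t}\frac{d}{dt}\varphi(w)\,dt=\varphi(w(0))-\Gamma(p),$$

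$$p^\top B_z\gamma=-w(0)\varphi'(w(0))\le-\varphi(w(0)).$$

Thus $\nabla U\cdot(A_z\eta+B_z\gamma)\le-\Gamma(p)\le-c'|\eta|^2$ with $c'>0$. If no internal state remains, set $\gamma=U=0$.

*(Tracking and safety)* Following high-order barrier constructions [19], put $C_j:=C(I+A/\mu)^j$. Take $\mu\ge1$ so large that $|C_j-C|\le1/(2L)$ for $j<r$. By (2), $C_jx\ge d_L$ on $\mathcal C_L$. Since $C_jB=0$ for $j<r-1$ and $C_{r-1}B\ne0$, there is a smooth, globally Lipschitz feedback $\hat\alpha$ under which

$$\frac d{dt}C_jx=\mu(C_{j+1}x-C_jx)\quad(j<r-1),\qquad\frac d{dt}C_{r-1}x=\mu(\gamma-C_{r-1}x).$$

As $\gamma\ge d/2>d_L$, the $j$-th of these derivatives is at least $\mu\delta$ on the $j$-th face of $\mathcal S$.

The errors $e_j:=C_jx-\gamma$ satisfy

$$\dot\eta=A_z\eta+B_z\gamma+B_ze_0,\qquad\dot e=\mu Je+O(|\eta|+|e|),$$

where $J$ is the Jordan block with eigenvalue $-1$ and the bound is independent of $\mu$. If $J^\top P+PJ=-I$, then $U+e^\top Pe$ decays exponentially for large $\mu$. Hence $Ax+B\hat\alpha$ is GES.

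*(Vanishing near the origin)* Put $F:=D\hat\alpha(0)$. Exponential stability implies that $A+BF$ is Hurwitz. Choose $Q_0,Q_1>0$ such that $AQ_0$ and $(A+BF)Q_1$ have negative definite symmetric parts. For $\lambda\in[0,1]$, set

$$Q_\lambda:=(1-\lambda)Q_0+\lambda Q_1,\qquad F_\lambda:=\lambda FQ_1Q_\lambda^{-1}.$$

The matrix $(A+BF_\lambda)Q_\lambda$ is a convex combination of the preceding two, so it has the same property.

Let $\lambda(x):=\chi(\epsilon\ln(|x|/\rho))$, where $\chi$ is a smooth step from 0 on $(-\infty,-1]$ to 1 on $[0,\infty)$. Then $|\nabla\lambda|=O(\epsilon/|x|)$. Define

$$\alpha(x):=F_{\lambda(x)}x+\lambda(x)\big(\hat\alpha(x)-Fx\big).$$

This feedback is smooth and globally Lipschitz. It vanishes near the origin and equals $\hat\alpha$ for $|x|\ge\rho$. Near the origin, its solutions satisfy

$$\frac d{dt}\,x^\top Q_{\lambda(x)}^{-1}x\le-c''|x|^2+O(\epsilon|x|^2)+O(|x|^3),$$

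with $c''>0$ and constants independent of $\epsilon$ and $\rho$.

Fix $\epsilon$ small. The right side is then at most $-c''|x|^2/2$ on a ball independent of $\rho$. Take $\rho$ so small that solutions from $\{|x|\le\rho\}$ stay in that ball, and that $\{|x|\le\rho\}$ lies in the interior of $\mathcal S$. Solutions are unchanged until they reach $\{|x|\le\rho\}$ and decay exponentially afterwards. Both GES and the inequalities on the faces of $\mathcal S$ are preserved. ∎
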